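# Free Landmarks for Gaussian Kernel Density Estimates: Geometric Construction and Tight Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset replaces a kernel density estimate by one with few landmarks while changing it by at most $\varepsilon$ everywhere. For the Gaussian kernel in unrestricted dimension, $\Theta(\varepsilon^{-2})$ landmarks are necessary and sufficient when they are selected from the data. However, this lower bound does not cover landmarks that may be placed anywhere. In this work, motivated by the subspace projection view of the Nyström method, we determine the required number of such free landmarks. Up to logarithmic factors, it is $\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\}$ in dimension $d$, both for equal weights and for arbitrary nonnegative weights. The upper bound needs no assumption on the data. It is obtained by repeatedly discarding points and slightly moving the others. The lower bound shows that a positive measure with few atoms cannot match the first four moments of a random bipartite configuration. We also show that, if negative weights are admitted, the answer is $\Theta(1/\varepsilon)$ in every dimension.

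## I. Introduction

Kernel methods represent functions as sums of kernel translates, so their storage and evaluation costs grow with the number of terms. The basic example is the Gaussian kernel density estimate (KDE) of a multiset $X$ of $n$ points in $\mathbb R^d$,
$$\mathrm{kde}_X(q)=\frac1n\sum_{x\in X}k(x,q),\qquad k(x,q)=e^{-\|x-q\|^2/2}.$$
Phillips and Tai [2] asked how small a set $Z$ of landmarks can be if $\|\mathrm{kde}_X-\mathrm{kde}_Z\|_\infty\le\varepsilon$.

The case $Z\subseteq X$ is well understood. Random sampling gives $O(\varepsilon^{-2})$ landmarks [4]. Discrepancy-based halving gives $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$, and $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ are necessary [2], [3]. Later studies removed or reduced the logarithm for bounded data or fixed dimension [5]–[7], and carried the approach over to attention [8].

Many practical methods do not select their landmarks from the data. Examples are reduced set methods [9], k-means Nyström approximation [10] and dataset condensation [11]. Whether synthetic points really outperform selected ones is still being examined empirically [12]. The lower bounds above rely on $Z\subseteq X$. For unrestricted $Z$, to the best of our knowledge, the dimension-free answer was only known to lie between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

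In this paper, we close this gap up to logarithmic factors. Our starting point is the subspace projection approach (SPA) of Li, Liu and Zhang [1]. It interprets Nyström approximation as an orthogonal projection of the data, and returns from the subspace to the original data by a pseudo-inverse. We apply this mechanism to the error made by discarding half of the points. The dominant part of that error lies in a low-dimensional feature subspace, and the pseudo-inverse tells us how to move the retained points in order to cancel it.

Our contributions are the following (see also Table I).

- Every Gaussian KDE is within $\varepsilon$ of an equally weighted KDE on $O(\varepsilon^{-4/3}\log^9(1/\varepsilon))$ points, whatever the dimension and the diameter of the data.
- Up to logarithmic factors, $\min\{\sqrt d/\varepsilon,\varepsilon^{-4/3}\}$ landmarks are necessary, even with arbitrary positions and nonnegative weights. Thus free landmarks bring a polynomial gain precisely when $d$ is polynomially larger than $\varepsilon^{-2/3}$.
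- With weights of either sign, $\Theta(1/\varepsilon)$ free landmarks are necessary and sufficient. Positivity therefore has a polynomial cost.

**Table I. Worst-case number of landmarks in unrestricted dimension ($\widetilde\Theta$ hides logarithms)**

| Landmarks | Equal or nonnegative weights | Real weights |
|---|---|---|
| Selected from the data | $\Theta(\varepsilon^{-2})$ ([3], Proposition 1) | $\Theta(\varepsilon^{-2})$ (Proposition 1) |
| Free | $\widetilde\Theta(\varepsilon^{-4/3})$ (Theorem 3) | $\Theta(\varepsilon^{-1})$ (Theorem 1) |

Section II collects definitions and tools. Section III develops the construction, its error bound and the matching lower bound. Section IV concludes. The longer proofs are in the appendices.

## II. Background

### A. Notation

All measures have finite support, and $[x]$ is the unit mass at $x$. For $\mu=\sum_iw_i[x_i]$ with distinct atoms $x_i$, put
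$$f_\mu=\sum_iw_ik(x_i,\cdot),\qquad |\mu|=\sum_i|w_i|.$$
Let $\Phi:\mathbb R^d\to\mathcal H$ be a feature map of $k$. Then $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(y)\|\le\|x-y\|$. Other bandwidths reduce to this one by scaling.

For vectors $a,b$ in Hilbert spaces, $ab^\top$ is the operator $v\mapsto\langle b,v\rangle a$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $\gamma$ denotes a standard Gaussian variable or vector. The symbol $\lesssim$ hides an absolute constant, which in particular does not depend on $d$.

### B. Kernel Density Coresets

Let $M_\pm(d,\varepsilon)$ be the least $m$ such that, for every finite multiset $X\subset\mathbb R^d$, some signed measure $\nu$ on $\mathbb R^d$ with at most $m$ atoms satisfies $\|\mathrm{kde}_X-f_\nu\|_\infty\le\varepsilon$. Define $M_+$ by also requiring $\nu\ge0$. Define $M_{\rm eq}$ by requiring $f_\nu=\mathrm{kde}_Z$ for a multiset $Z$ of at most $m$ points. Clearly $M_\pm\le M_+\le M_{\rm eq}$.

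### C. Subspace Projection Approach (SPA)

Let $\Pi$ be an orthogonal projector of finite rank on $\mathcal H$, and let $G=(\Pi\Phi(x_1),\dots,\Pi\Phi(x_n))$. We borrow two ideas from [1]. First, the part of the kernel lost by projecting is an inner product of residuals, so it is controlled by the operator norm of the residual data. Second, a vector $v$ in the subspace can be converted into coefficients $G^\dagger v$, which can then be attached to data that were never projected. That paper also singles out landmarks whose features leave the span of the data features, which is the situation studied here.

### D. Tools

**Fact 1** (Banaszczyk [14]). If $v_1,\dots,v_n\in\mathbb R^D$ have norm at most $1/5$ and a convex body $\mathcal K$ has Gaussian measure at least $1/2$, then $\sum_i\sigma_iv_i\in\mathcal K$ for some $\sigma\in\{\pm1\}^n$.

**Fact 2** ([15, Theorem 4.1.1]). For $D_1\times D_2$ matrices $B_i$,
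$$\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|_2\le\sqrt{2v\log(D_1+D_2)},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|_2,\Big\|\sum_iB_i^\top B_i\Big\|_2\Big\}.$$

**Fact 3** ([16, Chapter 7]).

1. If centered Gaussian processes satisfy $\mathbb E(U_y-U_{y'})^2\le\mathbb E(V_y-V_{y'})^2$ for all $y,y'$, then $\mathbb E\sup U_y\le\mathbb E\sup V_y$.
2. A set $\mathcal B\subset\mathbb R^D$ with $\mathbb E\sup_{y\in\mathcal B}\langle\gamma,y\rangle\le W$ has an $r$-net of size at most $\exp(CW^2/r^2)$, where $C$ is absolute.
3. An $h\times h$ standard Gaussian matrix has expected spectral norm at most $2\sqrt h$.

**Fact 4** (Kolmogorov [17]). For a smooth function $F$ on $\mathbb R$ and $1\le j<n$, we have $\|F^{(j)}\|_\infty\le\frac\pi2\|F\|_\infty^{1-j/n}\|F^{(n)}\|_\infty^{j/n}$.

**Fact 5** ([18, Part V]). A nonzero function $\sum_{j=1}^m(a_j+b_jt)e^{t_jt}$ with real parameters has at most $2m-1$ real zeros.

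## III. Proposed Approach

### A. Motivation and Modeling

We first look at why selected landmarks fail. The following instance is due to [3], where the weights sum to one. A symmetry argument handles all weights.

**Proposition 1.** *Let $X=\{e_1,\dots,e_d\}$. If a signed measure $\nu$ is supported on at most $d/2$ points of $X$, then $\|\mathrm{kde}_X-f_\nu\|_\infty\ge1/(e\sqrt{2d})$.*

*Proof.* Let $q$ be the sum of the $t\ge d/2$ unused points, divided by $\sqrt t$. Then $f_\nu(q)=f_\nu(-q)$, whereas
$$\mathrm{kde}_X(q)-\mathrm{kde}_X(-q)=\frac{2t}{ed}\sinh(t^{-1/2})\ge\frac{\sqrt2}{e\sqrt d}.\qquad\square$$

This obstruction comes from the term of the kernel that is linear in $q$, in a direction along which the data have little variance. With free landmarks and signed weights, we can simply subtract the error wherever it is large. The next upper bound composes Maurey's sampling argument [19] with a greedy step, a familiar device in nonlinear approximation [20].

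**Theorem 1.** *For all $d\ge1$ and $0<\varepsilon\le1/4$,*
$$\lfloor1/(4\varepsilon)\rfloor\le M_\pm(d,\varepsilon)\le2\lceil1/\varepsilon\rceil .$$

*Proof.* Let $m=\lceil1/\varepsilon\rceil$. The mean of $\Phi$ over $X$ and its mean over $m$ independent uniform samples have expected squared distance at most $1/m$. Fix a sample whose error $v\in\mathcal H$ satisfies $\|v\|^2\le1/m$. While some $q$ has $|\langle v,\Phi(q)\rangle|>1/m$, add $q$ as a landmark and replace $v$ by $v-\langle v,\Phi(q)\rangle\Phi(q)$. Each step lowers $\|v\|^2$ by more than $m^{-2}$, so there are at most $m$ steps.

For the lower bound, place $n=\lfloor1/(4\varepsilon)\rfloor$ points on a line, so far apart that $\mathrm{kde}_X\le\varepsilon$ at the midpoints. Let $g$ be the restriction of an $m$-term approximant to this line. It is at least $3\varepsilon$ at the data, at most $2\varepsilon$ at the midpoints, and vanishes at infinity. Hence $g'$ has at least $2n-1$ zeros. Fact 5 applies to $e^{t^2/2}g'(t)$ and gives $m\ge n$. $\square$

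The approximant in Theorem 1 need not be a KDE. To keep the weights positive, we cancel the linear term by moving points. Fix $N\ge N_0$, where $N_0$ is a large absolute constant, and put
$$L=\log N,\qquad\kappa=\sqrt N,\qquad\rho=6L^{3/2}.$$
Consider first a localized measure
$$\mu=\sum_{i=1}^nw_i[x_i],\qquad n\le N,\quad0<w_i\le1,\quad\|x_i\|\le\rho.\tag{1}$$

We project in both the input space and the feature space. Let $P$ be the spectral projector of $\sum_iw_ix_ix_i^\top$ for the eigenvalues above $\rho^2\kappa$, and let $r_i=(I-P)x_i$. The trace of this matrix is at most $\rho^2\kappa^2$, so
$$\operatorname{rank}P\le\kappa,\qquad\|r_i\|\le\rho,\qquad\sum_iw_ir_ir_i^\top\preceq\rho^2\kappa I.\tag{2}$$

Next, let $\phi_i=\Phi(x_i)$ and $\Sigma=\sum_iw_i\phi_i\phi_i^\top$. Let $\Pi$ be the spectral projector of $\Sigma$ for the eigenvalues above $\kappa$. Put $\phi_i^\perp=(I-\Pi)\phi_i$ and $g_i=\Sigma^{-1/2}\Pi\phi_i$, with the inverse taken on the range of $\Pi$. Since $\operatorname{tr}\Sigma\le\kappa^2$,
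$$\operatorname{rank}\Pi\le\kappa,\qquad\sum_iw_i\phi_i^\perp(\phi_i^\perp)^\top\preceq\kappa I,\qquad\sum_iw_ig_ig_i^\top=\Pi,\qquad\|g_i\|^2\le\frac1\kappa.\tag{3}$$

Given signs $\sigma\in\{\pm1\}^n$, define
$$A=\sum_j\sigma_jw_jr_jg_j^\top,\qquad\delta_i=-Ag_i,\qquad z_i=x_i+\delta_i,\qquad s_i=\frac{\|z_i\|^2-\|x_i\|^2}2,$$
$$\nu=\sum_i(1+\sigma_i)w_ie^{s_i}[z_i].\tag{4}$$
Points with negative sign are discarded, and the others are moved and reweighted. We call this step *projection-corrected halving* (PCH). For unit weights,
$$\delta_i=-\sum_j(G^\dagger\Pi\phi_i)_j\,\sigma_jr_j,$$
so the displacement attaches the SPA coefficients to the signed residuals.

### B. Justification of the Use of $\Pi$

The first lemma states that the displacements cancel exactly the projected part of the linear term.

**Lemma 1.** *For any signs,*
$$\sum_i\sigma_iw_ir_i\phi_i^\top+\sum_iw_i\delta_i\phi_i^\top=\sum_i\sigma_iw_ir_i(\phi_i^\perp)^\top.$$

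*Proof.* We have $\sum_iw_ig_i\phi_i^\top=\Sigma^{1/2}\Pi$. Thus the second sum equals $-A\Sigma^{1/2}\Pi=-\sum_j\sigma_jw_jr_j(\Pi\phi_j)^\top$. $\square$

To isolate the linear term, write $x'=(I-P)x$ and define
$$k_2(x,q)=k(Px,Pq)\,e^{-(\|x'\|^2+\|q'\|^2)/2}\int_0^1\omega\, e^{\omega\langle x',q'\rangle}\,d\omega.$$
This kernel is positive semidefinite and $k_2(x,x)\le1$. Let $\Psi$ be a feature map for it, and let $\psi_i=\Psi(x_i)$. The identity $e^u=1+ue^u-u^2\int_0^1\omega e^{\omega u}d\omega$ gives
$$k(x_i,q)=e^{-(\|r_i\|^2+\|q'\|^2)/2}k(Px_i,Pq)+\langle r_i,q\rangle k(x_i,q)-\langle r_i,q\rangle^2k_2(x_i,q).\tag{5}$$

The first term involves only $\kappa$ dimensions of the query, apart from a common factor. It can be balanced to about $\sqrt\kappa$. The last term contains two residuals, and so does what Lemma 1 leaves of the middle term. These can be balanced to about $\sqrt{N/\kappa}$. The choice $\kappa=\sqrt N$ equalizes the two costs. The next lemma makes this precise and also controls the side effects of moving.

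**Lemma 2.** *There are signs, at most $n/2$ of them positive, such that*

- (a) $\sup_{\|q\|\le2\rho}\big|\sum_i\sigma_iw_ie^{-\|r_i\|^2/2}k(Px_i,Pq)\big|\lesssim\rho\sqrt\kappa$;
- (b) $\big\|\sum_i\sigma_iw_ir_i(\phi_i^\perp)^\top\big\|_2\lesssim\rho\sqrt{\kappa L}$;
- (c) $\big\|\sum_i\sigma_iw_ir_i(r_i\otimes\psi_i)^\top\big\|_2\lesssim\rho^2\sqrt{\kappa L}$;
- (d) $\|A\|_2\lesssim\rho\sqrt L$;
- (e) $\big\|\sum_i\sigma_iw_ig_i\phi_i^\top\big\|_F\lesssim\sqrt\kappa$;
- (f) $\sum_iw_i\langle r_i,\delta_i\rangle^2\lesssim\rho^4$;
- (g) $\big|\sum_i\sigma_iw_i+\sum_iw_i\langle r_i,\delta_i\rangle\big|\lesssim\rho^2$.

Banaszczyk's theorem was used for KDE halving in [2], [5], and low-rank splittings appear in the analysis of thinning [13]. The new element here is the displacement. By Proposition 1, no choice of signs and weights can replace it.

### C. Error Bound for PCH

**Proposition 2.** *For every $\mu$ as in (1), there is $\nu\ge0$ with $|\nu|\le|\mu|$ and at most $n/2$ atoms, each within distance $1$ of an atom of $\mu$, such that*
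$$\sup_{\|q\|\le2\rho}|f_\nu(q)-f_\mu(q)|\lesssim N^{1/4}L^{13/2}.$$

To remove the restriction on the radius, we extract well-separated clusters by ball growing [21]. Each query then interacts with essentially one cluster.

> **Algorithm 1. One round of PCH**
>
> **Input:** A measure $\mu\ge0$ with $|\mu|\le1$ and $N\ge N_0$ atoms.
>
> 1. Among the atoms of weight at most $2/N$, find clusters of radius at most $\rho$ and mutual distance greater than $4\sqrt L$ that contain at least $N/4$ atoms in total.
> 2. Center each cluster at the origin and multiply its weights by $N/2$.
> 3. Replace each cluster by the measure (4), using the signs of Lemma 2. Scale it down if its mass has increased.
> 4. Undo the normalization of step 2, and keep all atoms outside the clusters.
>
> **Output:** A positive measure with at most $7N/8$ atoms and mass at most $|\mu|$.

Repeating Algorithm 1 and then rounding the weights gives the upper bound.

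**Theorem 2.** *For every $d\ge1$, every finite multiset $X\subset\mathbb R^d$ and every $m\ge2$, there is a multiset $Z\subset\mathbb R^d$ of $m$ points with*
$$\|\mathrm{kde}_X-\mathrm{kde}_Z\|_\infty\lesssim m^{-3/4}\log^{13/2}m.$$

### D. Necessary Number of Landmarks

It remains to decide whether the exponent $3/4$ can be improved. We first observe that uniform approximation forces low-order moments to match.

**Lemma 3.** *Let $\tau$ be a signed measure with $|\tau|\le V$ and $\|f_\tau\|_\infty\le\eta$, where $V/\eta\ge e^5$. For $1\le j\le4$ and unit vectors $u_1,\dots,u_j$,*
$$\Big|\int\langle u_1,z\rangle\cdots\langle u_j,z\rangle\,e^{-\|z\|^2/2}\,d\tau(z)\Big|\lesssim\eta\log^2(V/\eta).$$

We also need a matrix that is far from every sum of a sparse matrix and a matrix of small trace norm. This is an approximate form of matrix rigidity [22], and it follows by counting.

**Lemma 4.** *There is an absolute constant $\beta>0$ such that, for every $h$, some $S\in\{0,1\}^{h\times h}$ has the following property. Whenever $\|Y\|_*\le\beta h^{3/2}$, more than $h^2/8$ entries satisfy $|S_{ab}-Y_{ab}|>1/4$.*

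For this $S$ and $d\ge2h$, let
$$\mu_S=h^{-2}\sum_{a,b=1}^hS_{ab}\,[e_a+e_{h+b}].$$
The polynomials $(z_a^2-z_a)^2$ vanish on the support of $\mu_S$. A positive measure with nearly the same moments must therefore stay close, on average, to points with coordinates in $\{0,1\}$. Each of its atoms can then account for only a few entries of $S$.

**Proposition 3.** *There are absolute constants $c_0\in(0,1)$ and $h_0$ such that the following holds for $h\ge h_0$ and $d\ge2h$. If $\nu\ge0$ and*
$$\|f_\nu-f_{\mu_S}\|_\infty\le\eta_h:=\frac{c_0}{h^{3/2}\log^2h},$$
*then $\nu$ has at least $c_0h^2/\log^2h$ atoms.*

Taking distant copies of this instance covers every dimension and gives our main result.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $\Lambda=\log(1/\varepsilon)$,*
$$\frac1{\Lambda^5}\min\Big\{\frac{\sqrt d}\varepsilon,\frac1{\varepsilon^{4/3}}\Big\}\lesssim M_+(d,\varepsilon)\le M_{\rm eq}(d,\varepsilon)\lesssim\min\Big\{\frac{\sqrt{d\Lambda}}\varepsilon,\frac{\Lambda^9}{\varepsilon^{4/3}}\Big\}.$$

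## IV. Conclusion

Using subspace projection to correct the error of halving, we have determined, up to logarithmic factors, how many free landmarks a Gaussian KDE requires. In unrestricted dimension, the exponent of $1/\varepsilon$ is $2$ for selected landmarks, $4/3$ for free landmarks with positive weights, and $1$ for free landmarks with signed weights.

Three questions remain. *First*, the logarithmic factors in Theorem 3 do not match. *Second*, our statements concern existence, and we have not analyzed running time. *In addition*, the reweighting in (4) uses the form of the Gaussian kernel, so we do not determine the exponent for other radial kernels.

## Appendix A. Proof of Lemma 2

For $j=1,\dots,7$, let $p_j$ be a seminorm on a finite-dimensional Euclidean space, and let $v_{1j},\dots,v_{nj}$ be vectors of norm at most $R_j$ in that space. We claim that one choice of signs satisfies
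$$p_j\Big(\sum_i\sigma_iv_{ij}\Big)\lesssim R_j\,\mathbb Ep_j(\gamma)\qquad\text{for all }j.\tag{6}$$
In the direct sum of the seven spaces, the set $\{(y_j)_j:p_j(y_j)\le21\,\mathbb Ep_j(\gamma)\text{ for all }j\}$ is closed and convex. By Markov's inequality, it has Gaussian measure at least $2/3$. Intersect it with a large ball and apply Fact 1 to the vectors $(v_{ij}/R_j)_j/(5\sqrt7)$. This proves (6). Since (6) is invariant under $\sigma\mapsto-\sigma$, we may assume that at most $n/2$ signs are positive. We now specify the seven families.

*Bound (a).* Take $v_i=w_ie^{-\|r_i\|^2/2}\Phi(Px_i)$, working in the span of these vectors, with $R=1$. Let $p(v)=\sup_y|\langle v,\Phi(y)\rangle|$, where $y$ ranges over the ball of radius $2\rho$ in the range of $P$. The process $U_y=\langle\gamma,\Phi(y)\rangle$ satisfies $\mathbb E(U_y-U_{y'})^2\le\|y-y'\|^2$. Comparison with a linear Gaussian process by Fact 3, together with (2), gives $\mathbb E\sup_yU_y\le2\rho\sqrt\kappa$. Hence
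$$\mathbb Ep(\gamma)\le\mathbb E|U_0|+2\,\mathbb E\sup_yU_y\le1+4\rho\sqrt\kappa.$$

*Bounds (b)–(e).* Take $v_i=e_i\in\mathbb R^n$ and regard each left-hand side as a seminorm of $\sigma$. By (6), it suffices to bound its expectation when $\sigma$ is replaced by $\gamma$. For $B_i=w_ia_ib_i^\top$, the parameter in Fact 2 satisfies
$$v\le\max\Big\{\max_i\|b_i\|^2\,\Big\|\sum_iw_ia_ia_i^\top\Big\|_2,\ \max_i\|a_i\|^2\,\Big\|\sum_iw_ib_ib_i^\top\Big\|_2\Big\}.$$
Both dimensions may be taken to be at most $n$. By (2) and (3), we get $v\le\rho^2\kappa$ in (b) and $v\le\rho^2$ in (d). In (c) we get $v\le\rho^4\kappa$, because $(r_i\otimes\psi_i)(r_i\otimes\psi_i)^\top\preceq r_ir_i^\top\otimes I$. In (e), the expected squared norm is $\sum_iw_i^2\|g_i\|^2\le\operatorname{tr}\Pi\le\kappa$.

*Bound (f).* Work in the space of operators from the range of $\Pi$ to $\mathbb R^d$, with the Frobenius norm. Take $v_i=w_ir_ig_i^\top$, so that $R=\rho/\sqrt\kappa$ and $\sum_i\sigma_iv_i=A$. Let $p(B)^2=\sum_iw_i\langle r_i,Bg_i\rangle^2$. Then
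$$\mathbb Ep(\gamma)^2=\sum_iw_i\|r_i\|^2\|g_i\|^2\le\rho^2\kappa.$$
So (6) gives $p(A)\lesssim\rho^2$, which is (f).

*Bound (g).* The expression inside the absolute value equals $\sum_j\sigma_jw_j(1-a_j)$, where
$$a_j=\sum_iw_i\langle r_i,r_j\rangle\langle g_i,g_j\rangle.$$
By Cauchy–Schwarz, (2) and (3), we have $|a_j|\le\rho\sqrt\kappa\,\|r_j\|\,\|g_j\|\le\rho^2$. Apply (6) to the scalars $w_j(1-a_j)$. $\square$

## Appendix B. Proof of Proposition 2

Take $\nu$ from (4) with the signs of Lemma 2. By (3) and (d),
$$\|\delta_i\|\lesssim\rho\sqrt{L/\kappa}.\tag{7}$$
Since $\delta_i$ lies in the range of $I-P$, we have $s_i=\langle r_i,\delta_i\rangle+\|\delta_i\|^2/2$. Fix $q$ with $\|q\|\le2\rho$, and put $k_i=k(x_i,q)$ and $t_i=\langle\delta_i,q\rangle$. If $N_0$ is large enough, (7) shows that $\|\delta_i\|$, $|s_i|$ and $|t_i|$ are all at most $1$.

*Approximation error.* The definition of $s_i$ gives $e^{s_i}k(z_i,q)=k_ie^{t_i}$. Therefore $f_\nu(q)-f_\mu(q)=E_1+E_2+E_3$, where
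$$E_1=\sum_i\sigma_iw_ik_i+\sum_iw_ik_it_i,\qquad E_2=\sum_i\sigma_iw_ik_it_i,$$
$$E_3=\sum_i(1+\sigma_i)w_ik_i(e^{t_i}-1-t_i).$$
Substituting (5) into the first sum of $E_1$ and using Lemma 1,
$$\begin{aligned}E_1={}&e^{-\|q'\|^2/2}\sum_i\sigma_iw_ie^{-\|r_i\|^2/2}k(Px_i,Pq)+q^\top\Big(\sum_i\sigma_iw_ir_i(\phi_i^\perp)^\top\Big)\Phi(q)\\&-q^\top\Big(\sum_i\sigma_iw_ir_i(r_i\otimes\psi_i)^\top\Big)\big(q\otimes\Psi(q)\big).\end{aligned}$$
By (a)–(c), $|E_1|\lesssim\rho^4\sqrt{\kappa L}$. By (d) and (e),
$$|E_2|=\Big|q^\top A\Big(\sum_i\sigma_iw_ig_i\phi_i^\top\Big)\Phi(q)\Big|\lesssim\rho^2\sqrt{\kappa L}.$$
Finally, $0\le e^t-1-t\le t^2$ for $|t|\le1$, so (3) and (d) give
$$|E_3|\le2\sum_iw_it_i^2=2\|A^\top q\|^2\lesssim\rho^4L.$$
The total is $\lesssim\rho^4\sqrt{\kappa L}\lesssim N^{1/4}L^{13/2}$.

*Mass.* Using $e^{s_i}\le1+s_i+s_i^2$,
$$|\nu|-|\mu|\le\sum_i\sigma_iw_i+\sum_i(1+\sigma_i)w_is_i+2\sum_iw_is_i^2.\tag{8}$$
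The definition of $A$ and (3) give
$$\sum_i\sigma_iw_i\langle r_i,\delta_i\rangle=-\|A\|_F^2,\qquad\frac12\sum_i(1+\sigma_i)w_i\|\delta_i\|^2\le\sum_iw_i\|\delta_i\|^2=\|A\|_F^2.$$
Hence the second sum in (8) is at most $\sum_iw_i\langle r_i,\delta_i\rangle$. By (g), the first two sums together are at most $O(\rho^2)$. By (f), (7) and $n\le\kappa^2$,
$$\sum_iw_is_i^2\le2\sum_iw_i\langle r_i,\delta_i\rangle^2+\frac n2\max_i\|\delta_i\|^4\lesssim\rho^4L^2.$$
If $|\nu|>|\mu|$, multiply $\nu$ by $|\mu|/|\nu|$. This changes $f_\nu$ by at most $|\nu|-|\mu|\lesssim\rho^4L^2\lesssim N^{1/4}L^{13/2}$. $\square$

## Appendix C. Proof of Theorem 2

*One round.* Let $\mu$ be an input to Algorithm 1, and put $\Delta=2\sqrt L$. The set $Y$ of atoms of weight at most $2/N$ has at least $N/2$ elements.

While $Y$ is nonempty, choose $y\in Y$, and let $Y_j$ be the set of points of $Y$ within distance $2\Delta j$ of $y$. Take the least $j\ge0$ with $\#Y_{j+1}\le2\,\#Y_j$. Then $j\le\log_2N$. Declare $Y_j$ a cluster with center $y$, and remove $Y_{j+1}$ from $Y$.

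The clusters have radius at most $2\Delta\log_2N\le\rho$ and mutual distance greater than $2\Delta$. They contain at least $N/4$ atoms in total. Applying Proposition 2 to each of them therefore leaves at most $7N/8$ atoms and does not increase the mass.

Fix any $q\in\mathbb R^d$. At most one cluster has a point within distance $\Delta$ of $q$. The center of that cluster is within $\rho+\Delta\le2\rho$ of $q$, so its error is $\lesssim(2/N)N^{1/4}L^{13/2}$. The old and new atoms of all other clusters are at distance at least $\Delta-1\ge\sqrt{2L}$ from $q$. Their total old and total new contributions both lie in $[0,1/N]$. Thus one round has uniform error $\lesssim N^{-3/4}\log^{13/2}N$.

*Iteration.* We claim that, for every $\mu\ge0$ and every integer $m\ge1$, there is $\nu\ge0$ with at most $m$ atoms such that
$$|\nu|\le|\mu|,\qquad\|f_\nu-f_\mu\|_\infty\lesssim|\mu|\,m^{-3/4}\log^{13/2}(2m).\tag{9}$$
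By scaling, assume $|\mu|=1$. If $m<N_0$, take $\nu=0$. Otherwise, repeat Algorithm 1 while more than $m$ atoms remain. The successive values of $N$ exceed $m$ and decrease at least geometrically, so the errors sum to the bound in (9).

*Equal weights.* Let $J=\lceil\log_2m\rceil$, and let $\mu_J$ be $m$ times the empirical measure of $X$. For $j=J,\dots,1$, suppose that $\mu_j\ge0$ has mass at most $2^j$. By (9), there is $\nu_j\ge0$ with at most $2^{j-1}$ atoms such that
$$|\nu_j|\le|\mu_j|,\qquad\|f_{\nu_j}-f_{\mu_j}\|_\infty\lesssim2^{j/4}j^{13/2}.$$
Split each weight into its integer and fractional parts to write $\nu_j=\lambda_j+\mu_{j-1}$. Then $|\mu_{j-1}|\le2^{j-1}$, so the construction continues.

The measure $\lambda=\sum_j\lambda_j$ has nonnegative integer weights and mass at most $m$. Since $|\mu_0|\le1$,
$$\|m\,\mathrm{kde}_X-f_\lambda\|_\infty\lesssim m^{1/4}\log^{13/2}m.$$
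Add $m-|\lambda|$ unit masses at $e_1,2e_1,3e_1,\dots$. Their kernels sum to at most $1+\sqrt{2\pi}$ everywhere. We obtain a multiset of exactly $m$ points, and dividing by $m$ completes the proof. $\square$

## Appendix D. Proofs of Lemmas 3 and 4

For Lemma 3, fix a unit vector $u$ and let $F(t)=f_\tau(tu)$. This is a combination of translates of $e^{-t^2/2}=\mathbb Ee^{\mathrm it\gamma}$ whose coefficients have absolute sum at most $V$. Hence $\|F^{(n)}\|_\infty\le V\,\mathbb E|\gamma|^n\le Vn^{n/2}$.

Take $n=\lceil\log(V/\eta)\rceil\ge5$. Fact 4 and $\|F\|_\infty\le\eta$ give $|F^{(j)}(0)|\lesssim\eta n^{j/2}$ for $0\le j\le4$. Now
$$e^{t^2/2}F(t)=\int e^{t\langle u,z\rangle}e^{-\|z\|^2/2}\,d\tau(z).$$
Differentiating $j$ times at zero proves the claim when $u_1=\dots=u_j=u$. Polarization gives the general case, losing a factor of at most $j^j/j!$. $\square$

For Lemma 4, let $\mathcal B=\{Y:\|Y\|_*\le\beta h^{3/2}\}$. By Fact 3, $\mathbb E\sup_{Y\in\mathcal B}\langle\gamma,Y\rangle\le2\beta h^2$. So $\mathcal B$ has an $(h/16)$-net in the Frobenius norm of size at most $\exp(C'\beta^2h^2)$, with $C'$ absolute.

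Suppose that $S$ fails the stated property for some $Y\in\mathcal B$, and let $Y'$ be a net point within $h/16$ of $Y$. At most $h^2/16$ entries of $Y-Y'$ have absolute value at least $1/4$. Thus $|S_{ab}-Y'_{ab}|<1/2$ for all but at most $h^2/4$ entries. In other words, $S$ is within Hamming distance $h^2/4$ of the rounding of $Y'$ to $\{0,1\}^{h\times h}$.

For fixed $Y'$ and uniformly random $S$, Hoeffding's inequality bounds the probability of this event by $e^{-h^2/8}$. Choose $\beta$ with $C'\beta^2<1/8$ and take a union bound over the net. $\square$

## Appendix E. Proof of Proposition 3

We choose $c_0$ small and then $h_0$ large. Let $\nu$ have $m$ atoms. We may assume $m\le h^2$. By positivity, each weight is at most $\|f_\nu\|_\infty\le2$, so $|\nu-\mu_S|\le3h^2$.

Let $d\tilde\nu=e^{1-\|z\|^2/2}d\nu$. The same multiplication leaves $\mu_S$ unchanged, because its atoms have squared norm $2$. For large $h$ we have $\log(3h^2/\eta_h)\le5\log h$. By Lemma 3, the integrals under $\tilde\nu$ and $\mu_S$ of any product of one to four unit linear forms differ by at most
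$$\theta:=C_1c_0h^{-3/2},$$
where $C_1$ is absolute.

*Many fourth moments are large.* Write $\xi_a=z_a$ and $\zeta_b=z_{h+b}$ for $a,b\le h$. Define $h\times h$ matrices by
$$H^{ij}_{ab}=\int\xi_a^i\zeta_b^j\,d\tilde\nu,\qquad i,j\in\{1,2\}.$$
For $\mu_S$, all four corresponding matrices equal $S/h^2$.

Testing with $\xi_a^i\langle v,\zeta\rangle$ for unit vectors $v$ shows that every row of $H^{11}-S/h^2$ and of $H^{21}-S/h^2$ has norm at most $\theta$. The same holds for the columns of $H^{12}-S/h^2$. Each of these three matrices therefore has trace norm at most $h\theta$.

Let $\alpha_a=\xi_a^2-\xi_a$ and $\alpha'_b=\zeta_b^2-\zeta_b$. These vanish on the support of $\mu_S$. Expanding their squares gives
$$\int\|\alpha\|^2d\tilde\nu\le4h\theta,\qquad\int\|\alpha'\|^2d\tilde\nu\le4h\theta.\tag{10}$$
Since $\tilde\nu\ge0$, Cauchy–Schwarz yields
$$\|H^{22}-H^{21}-H^{12}+H^{11}\|_*=\Big\|\int\alpha\,\alpha'^\top d\tilde\nu\Big\|_*\le\int\|\alpha\|\|\alpha'\|\,d\tilde\nu\le4h\theta.$$
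Consequently, $Y=S-h^2H^{22}$ satisfies $\|Y\|_*\le7h^3\theta\le\beta h^{3/2}$, provided that $c_0\le\beta/(7C_1)$. By Lemma 4,
$$H^{22}_{ab}>\frac1{4h^2}\quad\text{for more than }h^2/8\text{ pairs }(a,b).\tag{11}$$

*Each atom accounts for few of them.* Put $\ell=6\log h$, and call an atom *near* if $\|z\|^2\le\ell$. Let $\Omega$ be the set of pairs $(a,b)$ for which some near atom has both $\xi_a>1/2$ and $\zeta_b>1/2$. A near atom has at most $4\ell$ coordinates above $1/2$, so $\#\Omega\le16\ell^2m$.

For $t\le1/2$ we have $t^2\le4(t^2-t)^2$. Hence every near atom satisfies
$$\sum_{(a,b)\notin\Omega}\xi_a^2\zeta_b^2\le4\ell\big(\|\alpha\|^2+\|\alpha'\|^2\big).$$
Every other atom contributes at most $2e^{1-\|z\|^2/2}\|z\|^4\le6\ell^2h^{-3}$ to the sum of all entries of $H^{22}$. By (10), for large $h$,
$$\sum_{(a,b)\notin\Omega}H^{22}_{ab}\le32\ell h\theta+\frac{6\ell^2}h\le\frac1{64}.$$
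The entries of $H^{22}$ are nonnegative, so at most $h^2/16$ of the pairs in (11) lie outside $\Omega$. Thus $16\ell^2m\ge h^2/16$. This gives $m\ge c_0h^2/\log^2h$ once $c_0\le1/9216$. $\square$

## Appendix F. Proof of Theorem 3

The upper bound $O(\sqrt{d\Lambda}/\varepsilon)$ is the result of [2] quoted in Section I. Theorem 2 gives $M_{\rm eq}\lesssim\varepsilon^{-4/3}\Lambda^{26/3}$, which implies the other upper bound.

For the lower bound, let
$$h=\min\Big\{\lfloor d/2\rfloor,\ \big\lfloor\big(c_0/(2\varepsilon\Lambda^2)\big)^{2/3}\big\rfloor\Big\}.$$
If $h<h_0$ and $\varepsilon_0$ is small enough, then $d$ is bounded by an absolute constant and Theorem 1 suffices. Otherwise, $\log h\le\Lambda$ gives $\eta_h\ge2\varepsilon$. Put
$$T=\lfloor\eta_h/(2\varepsilon)\rfloor\ge\eta_h/(4\varepsilon).$$

For $t=1,\dots,T$, let $\mu_t$ be the translate of $\mu_S$ by $y_t=tDe_1$, where $D$ will be large. Let $X$ be the union of their supports. Then $\sum_tf_{\mu_t}=T|\mu_S|\,\mathrm{kde}_X$, and $0<|\mu_S|\le1$.

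Suppose that a positive measure with $m$ atoms approximates $\mathrm{kde}_X$ within $\varepsilon$. Multiplying it by $T|\mu_S|$ gives $\nu\ge0$ with
$$\Big\|f_\nu-\sum_tf_{\mu_t}\Big\|_\infty\le\eta_h/2.$$
We will show that $m\ge Tc_0h^2/\log^2h$, so we may assume $m\le Th^2$. Each weight of $\nu$ is at most $T+1$. Hence $|\nu|\le(T+1)Th^2$, a bound independent of $D$.

Assign each atom of $\nu$ to a nearest $y_t$, and write $\nu=\sum_t\nu_t$ accordingly. An atom not assigned to $y_t$ is at distance at least $D/2$ from it. Fix $t$ and $q$. In the following three cases, $o(1)$ refers to $D\to\infty$ and is uniform in $\nu$ and $q$.

1. If $\|q-y_t\|\le D/4$, all measures $\nu_{t'}$ and $\mu_{t'}$ with $t'\ne t$ contribute $o(1)$ at $q$.
2. If $\|q-y_{t'}\|\le D/4$ for some $t'\ne t$, both $f_{\nu_t}(q)$ and $f_{\mu_t}(q)$ are $o(1)$.
3. Otherwise, every $f_{\mu_{t'}}(q)$ is $o(1)$, and $0\le f_{\nu_t}(q)\le f_\nu(q)\le\eta_h/2+o(1)$.

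For sufficiently large $D$, we therefore have $\|f_{\nu_t}-f_{\mu_t}\|_\infty\le\eta_h$ for every $t$. Proposition 3 gives
$$m\ge\frac{Tc_0h^2}{\log^2h}\gtrsim\frac{\sqrt h}{\varepsilon\log^4h}\gtrsim\frac{\min\{\sqrt d,\ \varepsilon^{-1/3}\}}{\varepsilon\,\Lambda^{14/3}}.\qquad\square$$
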